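\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}} \newcommand{\cB}{\mathcal{B}} \newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}} \newcommand{\cF}{\mathcal{F}} \newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}} \newcommand{\cK}{\mathcal{K}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}} \newcommand{\cN}{\mathcal{N}} \newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}} \newcommand{\cU}{\mathcal{U}} \newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}} \newcommand{\cY}{\mathcal{Y}} \newcommand{\cZ}{\mathcal{Z}}
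\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}} \newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}} \newcommand{\bI}{\mathbf{I}} \newcommand{\bT}{\mathbf{T}}
\newcommand{\bw}{\mathbf{w}} \newcommand{\be}{\mathbf{e}} \newcommand{\bq}{\mathbf{q}}
\newcommand{\II}{\mathbb{I}} \newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}} \newcommand{\PP}{\mathbb{P}}
\newcommand{\causal}{\mathfrak{H}_2^{+}}
\newcommand{\Tr}{\operatorname{Tr}} \newcommand{\tr}{\operatorname{tr}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\gRO}{\gamma_{\mathrm{RO}}}
\newcommand{\Kl}{K_{\mathrm{lqr}}}

\title{Wasserstein Distributionally Robust Regret-Optimal Control\\ by Completing Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Kargin, Hajar, Malik and Hassibi on infinite-horizon distributionally robust regret-optimal (DR-RO) control, one of them in corrected form. The setting is a stabilizable linear system with a positive-definite quadratic cost, and a Wasserstein-2 ball whose center has identity second moment. The controller theorem is proved in full. At every level above the optimal worst-case regret, Brouwer's theorem supplies a solution of the optimality equations, and two completed squares show that it gives the unique saddle point. The duality theorem, for a stabilizing time-invariant policy, comes from one more completed square and a resolvent identity. It needs no transport duality, Szeg\H{o} theorem or $\Gamma$-convergence. The published dual formula is exact when the regret caused by a finite disturbance record is counted over all time. When costs are cut off at the horizon, as in the original definition, a two-state example shows that it can fail. For that case we prove the correct formula and determine exactly when the two agree.
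\end{abstract}

\section{Introduction}

A controller designed for one disturbance model is usually run under another. Stochastic ($H_2$) design takes the model at face value, while robust ($H_\infty$) design sets it aside and guards against every input of bounded energy \citep{HSK99}. The results treated here combine two approaches that lie between these extremes.

\paragraph{Regret-Optimal (RO) Control.} \citet{SGLH21} and \citet{GH23} measure a causal controller against one that knows the future, and minimize the largest excess cost. With full information this is a Nehari problem. Its value is denoted by $\gRO$.

\paragraph{Distributionally Robust (DR) Control.} Here an adversary chooses the law of the disturbance, typically from a Wasserstein ball. General duality theorems for such balls are given by \citet{GK23} and, with a short proof, by \citet{ZYG22}. \citet{AYB23} used this duality to minimize worst-case expected regret over a finite horizon, and \citet{KHMH23} passed to the infinite horizon. Later work on correlated nominal laws, on the LQR cost and on filtering builds on their limit argument and their Karush--Kuhn--Tucker (KKT) conditions \citep{KHMH24a,HKMH24,KHMH24b}. \citet{GYSE25} use linear matrix inequalities for a different ambiguity set, which constrains each time marginal.

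\subsection{Contributions}

\citet{KHMH23} state two main theorems. Their Theorem~5 evaluates the worst-case expected regret of a fixed policy through a scalar dual problem. Their Theorem~9 characterizes the best policy for a fixed value $\gamma$ of the dual variable. (Numbers refer to the arXiv version.) We treat both, and we assume none of that paper's lemmas.

\paragraph{Duality from a Two-Sided Bound.} The original proof of Theorem~5 uses finite-horizon Wasserstein duality, the block Szeg\H{o} theorem, $\Gamma$-convergence and a Fatou lemma for varying measures. We trap the finite-horizon value between two explicit bounds and compute the limits of two traces (Theorem~\ref{thm:duality}). The policy must be stabilizing and the nominal second moment is the identity. The nominal law need not have a density.

\paragraph{A Necessary Correction.} Read literally, Theorem~5 is false. Cutting off the cost at the horizon can create one large eigenvalue, on which the adversary can concentrate its budget (Section~\ref{sec:example}). Our formula accounts for this eigenvalue, and yields the published formula for every stabilizing policy and radius for which that formula is true.

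\paragraph{The Controller without a Minimax Theorem.} The original proof of Theorem~9 exchanges an infimum and a supremum in infinite dimensions, and then differentiates a value function at a maximizer whose existence is presumed. We argue in the opposite direction. For $\gamma>\gRO$, the optimality equations define a map that sends a finite-dimensional ball into itself, so they have a solution. Two identities then give optimality, uniqueness and the absence of a duality gap (Theorem~\ref{thm:controller}).

\medskip
Several ingredients are borrowed. The square completed in Appendix~\ref{app:duality} is the usual weak-duality computation, as in \citet{AYB23}. Spending leftover budget along an extreme eigenvector is the ``hard case'' device of \citet{MS83}, and the trace limits use a version of the asymptotic equivalence of \citet{Gray06}. The two identities in Appendix~\ref{app:controller} are the Fenchel formula of \citet{KHMH23} and the Wiener--Hopf projection \citep{KSH00}, each with its remainder kept. The fixed-point map, its finite-dimensional range and the algebra behind \eqref{eq:match} are also due to \citet{KHMH23}. What we add is the direct passage to the limit, the correction, and the invariant ball that allows their argument to be reversed.

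\section{Preliminaries and Problem Setup}

\subsection{Notations}

A calligraphic letter $\cA$ is a bi-infinite block Toeplitz operator with real coefficients $A_k$, identified with its symbol $\sum_k A_k\mathrm{e}^{-jk\omega}$. Its parts with $k\ge0$ and $k<0$ are $\{\cA\}_+$ and $\{\cA\}_-$. We write $\Tr\cA=\tr A_0$ and $\fro{\cA}^2=\Tr(\cA^*\cA)$, while $\opn{\cdot}$ and $\hs{\cdot}$ are the ordinary operator and Hilbert--Schmidt norms. The causal operators with $\fro{\cA}<\infty$ form the space $\causal$. By $\cM\succ0$ we mean that $\cM$ is bounded and $\cM\succeq c\cI$ for some $c>0$. An operator is \emph{canonical} if it and its inverse are bounded and causal.

The window $\II_T=\{-T,\dots,T\}$ has length $N=2T+1$. The isometry $J$ extends a signal on $\II_T$ by zeros, and $[\cA]_T=J^*\cA J$ is the section of $\cA$.

\subsection{A Linear Dynamical System}

The plant is
\begin{equation}\label{eq:plant}
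x_{t+1}=Ax_t+B_uu_t+B_ww_{t+1},\qquad x_t\in\RR^n,\quad u_t\in\RR^d,\quad w_t\in\RR^p,
\end{equation}
with $(A,B_u)$ stabilizable. After positive-definite weights are absorbed into the coordinates, the stage cost is $\|x_t\|^2+\|u_t\|^2$. In operator form, $\mathsf{x}=\cF\mathsf{u}+\cG\mathsf{w}$.

\paragraph{Controller.} A causal time-invariant policy $\mathsf{u}=\cK\mathsf{w}$ has the closed loop
$\cT_\cK=\left[\begin{smallmatrix}\cF\cK+\cG\\ \cK\end{smallmatrix}\right]$.
The policy is \emph{admissible} if $\cT_\cK\in\causal$, that is, if its average cost under white noise is finite. For stable $A$ this just says $\cK\in\causal$. The policy is \emph{stabilizing} if $\cT_\cK$ is bounded.

\paragraph{Cost.} The standard LQR change of input lets us handle stable and unstable $A$ together. Let $P$ be the stabilizing solution of
\[
P=I+A^*PA-\Kl^*H\Kl,\qquad H=I+B_u^*PB_u,\qquad \Kl=H^{-1}B_u^*PA.
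\]
It exists by stabilizability \citep{KSH00}. Put $v_t=H^{1/2}(u_t+\Kl x_t)$. Then $\mathsf{v}=\Delta\mathsf{u}+\cU\mathsf{w}$, where $\Delta=H^{1/2}(\cI+\Kl\cF)$ and $\cU=H^{1/2}\Kl\cG$. Since $A-B_u\Kl$ is stable, $(\mathsf{x},\mathsf{u})=\Theta\mathsf{v}+\Xi\mathsf{w}$ with $\Theta,\Xi$ causal, stable and rational. For $\mathsf{w}=0$ the Riccati equation gives
\[
\|x_t\|^2+\|u_t\|^2=\|v_t\|^2+x_t^*Px_t-x_{t+1}^*Px_{t+1}.
\]
Summing over $t$ shows $\Theta^*\Theta=\cI$, and hence $\Delta^*\Delta=\cI+\cF^*\cF$. A policy is now described by $\cZ=\Delta\cK+\cU$, and $\cT_\cK=\Theta\cZ+\Xi$. Admissible policies correspond one-to-one to $\cZ\in\causal$, and stabilizing policies to bounded causal $\cZ$.

\subsection{The Regret Measure}

Let $\cY=-\Theta^*\Xi$, a bounded rational operator. The decomposition $\cT_\cK=\Theta(\cZ-\cY)+(\cI-\Theta\Theta^*)\Xi$ is orthogonal at each frequency. So the best non-causal policy $\cK_\circ=-(\cI+\cF^*\cF)^{-1}\cF^*\cG$ corresponds to $\cZ=\cY$, and
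\begin{equation}\label{eq:C}
\cC_\cK:=\cT_\cK^*\cT_\cK-\cT_{\cK_\circ}^*\cT_{\cK_\circ}
=(\cZ-\cY)^*(\cZ-\cY)=\cT_\cK^*\Theta\Theta^*\cT_\cK .
\end{equation}
In particular $\Delta\cK_\circ=\cY-\cU$. For unstable $A$, identities that involve $\cF^*$ or $\cK_\circ$ are identities of transfer functions, and the open-loop term $\cU$ counts as causal, as it does in \citet{KHMH23}.

The regret caused by a disturbance $\bw$ on $\II_T$ is a quadratic form $\bw^*\bC_T\bw$ with $\bC_T\succeq0$. There are two natural ways to count it.
\begin{itemize}
\item The \emph{untruncated regret} extends $\bw$ by zeros and counts the costs of $\cK$ and $\cK_\circ$ over all time. Thus $\bC_T=[\cC_\cK]_T$.
\item The \emph{truncated regret} starts the plant at rest and counts costs on $\II_T$ only. It is the cost of the input $[\cK]_T\bw$ minus the least cost of any input on $\II_T$. This is the definition of \citet{KHMH23}, whose finite-horizon counterpart of $\cK$ we take to be $[\cK]_T$, as in \citet{HKMH24}.
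\end{itemize}

\subsection{Distributionally Robust Regret-Optimal Control}

Fix $r>0$ and, for each $T$, a nominal law $\PP_\circ$ on $\RR^{pN}$. The ambiguity set $\mathfrak{W}_T$ consists of the laws $\PP$ with $\mathrm{W}_2(\PP,\PP_\circ)^2\le Nr^2$. Here $\mathrm{W}_2(\PP,\PP_\circ)^2$ is the infimum of $\EE\|\bw-\bw_\circ\|^2$ over couplings of $\bw\sim\PP$ and $\bw_\circ\sim\PP_\circ$.

\begin{definition}[Worst-Case Expected Regret]
For either notion of regret, set
\[
R_T=\frac1N\sup_{\PP\in\mathfrak{W}_T}\EE_\PP[\bw^*\bC_T\bw],\qquad R(\cK)=\lim_{T\to\infty}R_T .
\]
\end{definition}

The DR-RO problem is to minimize $R(\cK)$.

\section{Main Theoretical Results}

Theorem~\ref{thm:duality} evaluates $R(\cK)$, and Theorem~\ref{thm:controller} minimizes the dual objective over $\cK$. Their proofs are independent of each other and are given in Appendix~\ref{app:proofs}.

\subsection{Strong Duality for a Fixed Policy}

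\begin{assumption}\label{asm}
For every $T$, the nominal disturbance satisfies $\EE[\bw_\circ\bw_\circ^*]=\bI$.
\end{assumption}

For a stabilizing $\cK$ and $\gamma>\opn{\cC_\cK}$, define
\[
\cD_\gamma=(\cI-\gamma^{-1}\cC_\cK)^{-1}-\cI,\qquad
f(\gamma)=\gamma(r^2+\Tr\cD_\gamma),\qquad
\rho(\gamma)=\Tr\cD_\gamma^2,
\]
and let $\gamma_\star=\inf\{\gamma>\opn{\cC_\cK}:\rho(\gamma)<r^2\}$.

\begin{theorem}[Strong Duality]\label{thm:duality}
Let Assumption~\ref{asm} hold and let $\cK$ be stabilizing. For either notion of regret, the limits $\lambda=\lim_T\opn{\bC_T}$ and $R(\cK)$ exist and are finite, $\lambda\ge\opn{\cC_\cK}$, and
\begin{equation}\label{eq:true}
R(\cK)=\inf_{\gamma>\lambda}f(\gamma).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] The formula
\begin{equation}\label{eq:dual}
R(\cK)=\inf_{\gamma\cI\succ\cC_\cK}\ \gamma(r^2-\Tr\cI)+\gamma\Tr(\cI-\gamma^{-1}\cC_\cK)^{-1}
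\end{equation}
always holds for the untruncated regret. For the truncated regret it holds if and only if $\lambda\le\gamma_\star$.
\item[(ii)] If the infimum in \eqref{eq:dual} is attained, then $\gamma_\star$ is its only minimizer and $\rho(\gamma_\star)=r^2$. In that case the law of
$\bw_\star=[(\cI-\gamma_\star^{-1}\cC_\cK)^{-1}]_T\,\bw_\circ$
lies in $\mathfrak{W}_T$ for every $T$, and $N^{-1}\EE[\bw_\star^*\bC_T\bw_\star]\to f(\gamma_\star)$. So $\bw_\star$ is asymptotically a worst-case disturbance whenever \eqref{eq:dual} holds.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:dual} and part (ii) are the assertions of Theorem~5 of \citet{KHMH23}.

\begin{remark}
Stability and attainment are implicit in the original statement. Without stability, the truncated regret has $R(\cK)=\infty$, because $R_T\ge r^2\opn{\bC_T}\ge r^2(\opn{[\cT_\cK]_T}^2-\opn{\Xi}^2)$. Attainment fails, for example, if $\cC_\cK=0$. It holds if $\cC_\cK\ne0$ has a Lipschitz (for example, rational) symbol. Indeed, the top eigenvalue of the symbol is then within $O(|\omega-\omega_0|)$ of $\opn{\cC_\cK}$ near some $\omega_0$, so $\rho(\gamma)\to\infty$ as $\gamma\downarrow\opn{\cC_\cK}$.
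\end{remark}

\subsection{Solution of the Suboptimal Problem}

Minimizing the right side of \eqref{eq:dual} over $\cK$ amounts to a scalar search over $\gamma$ and the following problem.

\begin{problem}[Suboptimal DR-RO Control]\label{prob}
Given $\gamma>\gRO:=\inf_\cK\opn{\cC_\cK}$, minimize $\Tr(\cI-\gamma^{-1}\cC_\cK)^{-1}$ subject to $\gamma\cI\succ\cC_\cK$. Here and below, $\cK$ ranges over admissible policies.
\end{problem}

Its dual problem is
\begin{equation}\label{eq:game}
\sup_{\cM\succ0}\ \inf_{\cK}\ \Phi(\cK,\cM),\qquad
\Phi(\cK,\cM)=-\Tr\cM+2\Tr\sqrt{\cM}+\gamma^{-1}\Tr(\cC_\cK\cM).
\end{equation}

\begin{theorem}[Suboptimal DR-RO Controller]\label{thm:controller}
For every $\gamma>\gRO$, the equations
\begin{equation}\label{eq:kkt}
\cK_\gamma=\Delta^{-1}\{\Delta\cK_\circ\cL_\gamma\}_+\cL_\gamma^{-1},\qquad
\cL_\gamma^*\cL_\gamma=\frac14\Big(\cI+\sqrt{\cI+4\gamma^{-1}\{\Delta\cK_\circ\cL_\gamma\}_-^*\{\Delta\cK_\circ\cL_\gamma\}_-}\Big)^2
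\end{equation}
have a solution with $\cL_\gamma$ canonical. For any such solution, $\cK_\gamma$ is the unique minimizer of Problem~\ref{prob}, the pair $(\cK_\gamma,\cM_\gamma)$ with $\cM_\gamma=\cL_\gamma\cL_\gamma^*$ is the unique saddle point of \eqref{eq:game}, and the two problems have the same value. Conversely, every canonical $\cL$ with $\cL\cL^*=\cM_\gamma$ satisfies \eqref{eq:kkt}.
\end{theorem}

This contains Lemma~8 and Theorem~9 of \citet{KHMH23}, for all dimensions $n,d,p$. The solution comes from a fixed point of the map
\begin{equation}\label{eq:psi}
\Psi(\cS)=\{\cY\cL_\cS\}_-,\qquad\text{where}\quad
\cL_\cS^*\cL_\cS=\frac14\Big(\cI+\sqrt{\cI+4\gamma^{-1}\cS^*\cS}\Big)^2 .
\end{equation}
Here $\cS$ is bounded, and $\cL_\cS$ is the canonical factor with positive-definite constant coefficient given by Lemma~\ref{lem:factor}. The same proof gives the stability and fixed-point statements of that paper (Corollary~10 and Theorem~13), the latter written in the variable $\cS$.

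\begin{corollary}\label{cor}
For $\gamma>\gRO$, the policy $\cK_\gamma$ is stabilizing and $\Psi$ has exactly one fixed point.
\end{corollary}

\section{A Counterexample for the Truncated Regret}\label{sec:example}

Take a standard Gaussian nominal law and the stable plant
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B_u=\begin{bmatrix}0\\1\end{bmatrix},\qquad B_w=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Then $x_t=(w_t,\ w_{t-1}+u_{t-1})$, and the cost on $\II_T$ is
\[
\sum_{t=-T}^{T}w_t^2+\sum_{t=-T}^{T-1}\big((w_t+u_t)^2+u_t^2\big)+u_T^2 .
\]
The best input on $\II_T$ is $u_t=-w_t/2$ for $t<T$ and $u_T=0$. For the stabilizing policy $u_t=-w_t$ we therefore have
\[
\cC_\cK=\tfrac12\cI,\qquad \bC_T=\operatorname{diag}(\tfrac12,\dots,\tfrac12,1),\qquad f(\gamma)=\gamma r^2+\frac{\gamma}{2\gamma-1}.
\]
The right side of \eqref{eq:dual} equals $(1+r)^2/2$, attained at $\gamma_\star=(1+1/r)/2$. But the adversary may add $r\sqrt N$ to the last sample $w_T$, so $R_T\ge r^2$ for every $T$. For $r=3$ this gives $R(\cK)\ge9$, whereas \eqref{eq:dual} predicts $8$. By \eqref{eq:true}, the published value is correct for $r\le1$, and the true value for $r>1$ is $f(1)=r^2+1$.

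The original proof relies on the convergence of normalized spectral measures. That convergence does not detect the single eigenvalue $1$, which nevertheless makes every $\gamma\le1$ infeasible in each finite-horizon dual.

\section{Conclusion and Future Works}

The controller theorem and the corrected duality theorem follow from completed squares, elementary trace limits and one application of Brouwer's theorem. For the untruncated regret, they reduce DR-RO control over stabilizing policies to \eqref{eq:kkt} and a scalar search. For the truncated regret, that reduction gives in general only a lower bound, and it remains to minimize \eqref{eq:true} with the policy-dependent threshold $\lambda$. Our argument also leaves open whether the iterates of $\Psi$ converge.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs of Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:duality}}\label{app:duality}

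We bound $R_T$ from both sides, let $T\to\infty$ with $\gamma$ fixed, and then choose $\gamma$.

\paragraph{Step 1: A Two-Sided Bound.}
For $\gamma>\opn{\bC_T}$, put
\[
\bD_T=(\bI-\gamma^{-1}\bC_T)^{-1}-\bI,\qquad
f_T(\gamma)=\gamma\big(r^2+N^{-1}\tr\bD_T\big),\qquad
\rho_T(\gamma)=N^{-1}\tr\bD_T^2 .
\]
Given $\bw$ and $\bw_\circ$, let $\be=\bw-(\bI+\bD_T)\bw_\circ$. Expanding with $(\gamma\bI-\bC_T)(\bI+\bD_T)=\gamma\bI$ gives
\begin{equation}\label{eq:square}
\bw^*\bC_T\bw=\gamma\|\bw-\bw_\circ\|^2+\gamma\,\bw_\circ^*\bD_T\bw_\circ-\be^*(\gamma\bI-\bC_T)\be .
\end{equation}
Drop the last term, take expectations and minimize over couplings. This shows $R_T\le f_T(\gamma)$.

If $\rho_T(\gamma)\le r^2$, define $\bw$ by choosing $\be=\pm\sqrt{N(r^2-\rho_T(\gamma))}\,\bq$. Here $\bq$ is a top unit eigenvector of $\bC_T$, and the sign is uniform and independent of $\bw_\circ$. Then $\EE\|\bw-\bw_\circ\|^2=Nr^2$, so the law of $\bw$ lies in $\mathfrak{W}_T$. By \eqref{eq:square},
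\begin{equation}\label{eq:sandwich}
f_T(\gamma)-\big(\gamma-\opn{\bC_T}\big)\big(r^2-\rho_T(\gamma)\big)\ \le\ R_T\ \le\ f_T(\gamma).
\end{equation}

\paragraph{Step 2: Limits at Fixed $\gamma$.}
For bounded $\cA$, write $\bA_T\approx\cA$ if $\sup_T\opn{\bA_T}<\infty$ and $\hs{J\bA_T-\cA J}^2=o(N)$. For square blocks this implies $N^{-1}\tr\bA_T\to\Tr\cA$, by Cauchy--Schwarz applied to $\tr J^*(J\bA_T-\cA J)$. Sections satisfy $[\cA]_T\approx\cA$, because
\[
\hs{J[\cA]_T-\cA J}^2=\sum\nolimits_k\min(|k|,N)\hs{A_k}^2=o(N).
\]
The relation is preserved by sums and products, and by inverses when $\cA^{-1}$ is bounded and $\sup_T\opn{\bA_T^{-1}}<\infty$. Indeed,
\begin{align*}
J\bA_T\bB_T-\cA\cB J&=(J\bA_T-\cA J)\bB_T+\cA(J\bB_T-\cB J),\\
J\bA_T^{-1}-\cA^{-1}J&=-\cA^{-1}(J\bA_T-\cA J)\bA_T^{-1}.
\end{align*}

We claim that $\bC_T\approx\cC_\cK$ and that $\opn{\bC_T}$ is nondecreasing. Both are clear for the untruncated regret. For the truncated regret, put $\Theta_T=[\Theta]_T$ and $\bT=[\cT_\cK]_T$. The trajectories available for a given $\bw$ form the affine space $\bT\bw+\operatorname{range}\Theta_T$, so least squares gives
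\[
\bC_T=\bT^*\Theta_T(\Theta_T^*\Theta_T)^{-1}\Theta_T^*\bT .
\]
The inverses are uniformly bounded, since the static map $(x_t,u_t)\mapsto v_t$ is a left inverse of $\Theta_T$. Hence $\bC_T\approx\cC_\cK$ by \eqref{eq:C}. If we lengthen the window by padding $\bw$ with leading zeros, the cost of $\cK$ is unchanged and the least cost cannot rise. This proves monotonicity.

So $\lambda$ exists and is finite. Also $\Tr\cC_\cK^k=\lim_T N^{-1}\tr\bC_T^k\le p\lambda^k$ for all $k$. Taking $k$th roots and letting $k\to\infty$ gives $\opn{\cC_\cK}\le\lambda$. For $\gamma>\lambda$ we conclude that $\bD_T\approx\cD_\gamma$, and therefore
\[
f_T(\gamma)\to f(\gamma),\qquad \rho_T(\gamma)\to\rho(\gamma).
\]

\paragraph{Step 3: Closing the Gap.}
Since $\cD_\gamma=\cC_\cK(\gamma\cI-\cC_\cK)^{-1}$, the function $\rho$ is continuous, tends to $0$ at infinity, and is strictly decreasing unless $\cC_\cK=0$. Let $m=\inf_{\gamma>\lambda}f(\gamma)$. The upper bound of Step~1 gives $\limsup_T R_T\le m$. For $\gamma>\max(\lambda,\gamma_\star)$ we have $\rho(\gamma)<r^2$, so \eqref{eq:sandwich} applies for large $T$ and gives
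\[
\liminf_T R_T\ \ge\ m-(\gamma-\lambda)\big(r^2-\rho(\gamma)\big).
\]
Let $\gamma\downarrow\max(\lambda,\gamma_\star)$. Both factors in the product stay bounded. The first tends to zero if $\lambda\ge\gamma_\star$, and otherwise the second does. This proves \eqref{eq:true}.

\paragraph{Step 4: The Minimizer.}
Differentiation gives $f'=r^2-\rho$. Thus $f$ is strictly decreasing to the left of $\gamma_\star$ and strictly increasing to its right. So \eqref{eq:true} agrees with \eqref{eq:dual} exactly when $\lambda\le\gamma_\star$. For the untruncated regret, $\lambda\le\opn{\cC_\cK}\le\gamma_\star$. This proves (i).

A minimizer of $f$ must equal $\gamma_\star$, and there $f'=0$, that is, $\rho(\gamma_\star)=r^2$. Write $\cD=\cD_{\gamma_\star}$. Then $\EE\|\bw_\star-\bw_\circ\|^2=\hs{[\cD]_T}^2\le N\Tr\cD^2=Nr^2$. By Step~2 and the identity $\cC_\cK(\cI+\cD)=\gamma_\star\cD$,
\[
N^{-1}\EE[\bw_\star^*\bC_T\bw_\star]\ \to\ \Tr\big((\cI+\cD)\cC_\cK(\cI+\cD)\big)=\gamma_\star(\Tr\cD+r^2)=f(\gamma_\star).
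\]
This proves (ii). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:controller}}\label{app:controller}

We need the spectral factor to depend continuously on the spectrum. This is visible from its classical construction by linear prediction \citep[see][]{HL58}, which we recall.

\begin{lemma}[Spectral Factorization]\label{lem:factor}
Every bounded $\cN\succeq\cI$ has a factorization $\cN=\cL^*\cL$ with $\cL$ canonical and $L_0\succ0$, such that $\cN\mapsto\cL$ is continuous from $\opn{\cdot}$ to $\fro{\cdot}$.
\end{lemma}

\begin{proof}
The map $\cV\mapsto\{\cN\cV\}_+$ on $\causal$ is self-adjoint, is at least the identity, and depends norm-continuously on $\cN$. So $\{\cN\cV\}_+=\cI$ has a unique solution $\cV\in\causal$, which is continuous in $\cN$. Then $\cV^*\cN$ is causal with constant coefficient $I$. The integrable symbol $(\cV^*\cN)\cV$ is both causal and Hermitian, so it equals its constant coefficient $V_0$. In particular $\cV^*\cV\preceq V_0$, and $\cV$ is bounded. If $V_0a=0$, then $\cV a=0$ and $a=\{\cN\cV a\}_+=0$. Hence $V_0\succ0$. Now $\cL=V_0^{-1/2}\cV^*\cN$ has the inverse $\cV V_0^{-1/2}$ and satisfies $\cL^{-*}\cN\cL^{-1}=\cI$. It has all the stated properties.
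\end{proof}

Since $\Delta\cK_\circ=\cY-\cU$ with $\cU$ causal, the equations \eqref{eq:kkt} read
\begin{equation}\label{eq:kkt2}
(\cZ-\cY)\cL=-\cS,\qquad
\sqrt{\cL^*\cL}=\tfrac12\Big(\cI+\sqrt{\cI+4\gamma^{-1}\cS^*\cS}\Big),\qquad
\text{where }\cS=\{\cY\cL\}_- .
\end{equation}

\paragraph{Step 1: A Solution Exists.}
As $\cY$ is bounded and rational, $Y_{-k}=\bar C\bar A^{k-1}\bar D$ for $k\ge1$, for some matrices $\bar C,\bar D$ and a stable $\bar A$. For $\cL\in\causal$, the coefficient of $\cY\cL$ at $-k$ is then $\bar C\bar A^{k-1}\bar B$, where $\bar B=\sum_{i\ge0}\bar A^i\bar DL_i$. So the operators $\{\cY\cL\}_-$ form a finite-dimensional space $\mathfrak{S}$ of bounded operators. The map $\Psi$ of \eqref{eq:psi} sends $\mathfrak{S}$ into itself. It is continuous there, by Lemma~\ref{lem:factor} and the norm continuity of the square root.

Since $\gamma>\gRO$, some causal $\cZ^{(0)}$ has $\opn{\cY-\cZ^{(0)}}=\theta\sqrt\gamma$ with $\theta<1$. The scalar inequality $\frac12(1+\sqrt{1+4s^2})\le1+s$ for $s\ge0$ gives $\fro{\cL_\cS}\le\sqrt p+\fro{\cS}/\sqrt\gamma$. Therefore
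\[
\fro{\Psi(\cS)}=\fro{\{(\cY-\cZ^{(0)})\cL_\cS\}_-}\le\theta\big(\sqrt{\gamma p}+\fro{\cS}\big).
\]
So $\Psi$ maps the closed ball of radius $\theta\sqrt{\gamma p}/(1-\theta)$ in $\mathfrak{S}$ into itself. By Brouwer's theorem, a continuous self-map of a finite-dimensional closed ball has a fixed point. For a fixed point $\cS$, the operators $\cL=\cL_\cS$ and $\cZ=\{\cY\cL\}_+\cL^{-1}$ solve \eqref{eq:kkt2}.

\paragraph{Step 2: Every Solution Is Optimal.}
Take any solution of \eqref{eq:kkt2} with $\cL$ canonical. Then $\cZ=\{\cY\cL\}_+\cL^{-1}$ lies in $\causal$ and defines an admissible policy $\cK$. Put $\cM=\cL\cL^*$ and $\cN=\cL^*\cL$. The second equation gives $\gamma^{-1}\cS^*\cS=\cN-\sqrt\cN$. Also $\sqrt\cN=\cL^*\cM^{-1/2}\cL$, because the right side is positive and its square is $\cN$. By \eqref{eq:C} and the first equation,
\begin{equation}\label{eq:match}
\cX:=\cI-\gamma^{-1}\cC_\cK=\cL^{-*}\big(\cN-\gamma^{-1}\cS^*\cS\big)\cL^{-1}=\cM^{-1/2}\succ0 .
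\end{equation}
So $\cK$ is feasible for Problem~\ref{prob}.

Let $\cM'\succ0$. Let $\cK'$ be admissible, with $\cZ'=\Delta\cK'+\cU$ and $\cX'=\cI-\gamma^{-1}\cC_{\cK'}$. Then
\begin{align}
\Tr\big((\cX')^{-1}\big)-\Phi(\cK',\cM')&=\big\|\sqrt{\cX'}\,\big(\sqrt{\cM'}-(\cX')^{-1}\big)\big\|_F^2\qquad\text{if }\cX'\succ0,\label{eq:sq1}\\
\Phi(\cK',\cM)-\Phi(\cK,\cM)&=\gamma^{-1}\fro{(\cZ'-\cZ)\cL}^2 .\label{eq:sq2}
\end{align}
For \eqref{eq:sq1}, expand the square. For \eqref{eq:sq2}, note that $\Tr(\cC_{\cK'}\cM)=\fro{(\cZ'-\cZ)\cL-\cS}^2$, and that the causal term $(\cZ'-\cZ)\cL$ is orthogonal to the strictly anticausal $\cS$. Together with \eqref{eq:match}, these identities give
\begin{equation}\label{eq:chain}
\Phi(\cK,\cM')\ \le\ \Tr(\cX^{-1})=\Phi(\cK,\cM)\ \le\ \Phi(\cK',\cM)\ \le\ \Tr\big((\cX')^{-1}\big),
\end{equation}
where the last inequality is for feasible $\cK'$. The first inequality is strict unless $\cM'=\cM$, and the second is strict unless $\cK'=\cK$. Thus $\cK$ is the unique minimizer of Problem~\ref{prob}, the pair $(\cK,\cM)$ is a saddle point, and both problems have the value $\Tr(\cX^{-1})$.

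\paragraph{Step 3: Uniqueness.}
Any saddle point $(\cK',\cM')$ satisfies $\Phi(\cK',\cM)\le\Phi(\cK',\cM')\le\Phi(\cK,\cM')$. This forces equality in the first two inequalities of \eqref{eq:chain}, so $(\cK',\cM')=(\cK,\cM)$. Finally, let $\cL'$ be canonical with $\cL'(\cL')^*=\cM$. Then $O=\cL^{-1}\cL'$ and $O^*=O^{-1}$ are both causal, so $O$ is a constant orthogonal matrix. Replacing $\cL$ by $\cL O$ replaces $\cS$ by $\cS O$ and preserves \eqref{eq:kkt2}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

By \eqref{eq:match}, $\cZ-\cY$ is bounded. Hence so is $\cZ$, and $\cK_\gamma$ is stabilizing. Step~1 above gives a fixed point of $\Psi$. By Steps~2 and~3, any two fixed points give canonical factors $\cL$ and $\cL O$ of $\cM_\gamma$. Both $L_0$ and $L_0O$ are positive definite, so $O=I$ by uniqueness of the polar decomposition. Both fixed points therefore equal $\{\cY\cL\}_-$. \hfill$\blacksquare$

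\end{document}
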